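# An Elementary Proof of Near-Linear Time Complexity for Decoupled Sparse Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Lavaei showed that a semidefinite program of order $n$ can be solved to $L$ digits in $O(\omega^{6.5}n^{1.5}L)$ time and $O(\omega^4n)$ memory, given a tree decomposition with bags of size at most $\omega$ such that each constraint lies within one bag. We give a short proof that uses only linear algebra. The idea is to add the squared norm of the variables to the logarithmic barrier. The resulting path has an explicit starting point, and its Newton systems can be eliminated in any order. We assume linearly independent constraints and an optimal primal-dual pair with zero gap. We count real arithmetic operations, and $L$ includes the logarithm of the size of the data and of a solution. The proof gives $O(\omega^{5.5}n^{1.5}L)$ time and $O(\omega^3n)$ memory, and extends to the classes of coupled constraints that Zhang and Lavaei consider.

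## 1 Introduction

Let $C,A_1,\dots,A_m$ be real symmetric matrices of order $n$, and let $b\in\mathbb R^m$. The problem studied here is

$$\text{minimize } C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{SDP}$$

where $A\bullet X=\operatorname{tr}AX$. All norms of vectors and matrices are Euclidean (Frobenius). Zhang and Lavaei [1,2] identified sparsity conditions under which (SDP) can be solved in time proportional to $n^{1.5}$. We prove their result from first principles.

### 1.1 Tree decompositions and decoupled constraints

A *subtree* is a nonempty connected set of nodes of a tree.

**Definition 1** A *tree decomposition* for (SDP) is a rooted tree $T$ with nonempty *bags* $J_1,\dots,J_\ell\subseteq\{1,\dots,n\}$ at its nodes, such that:

1. for each vertex $v\in\{1,\dots,n\}$, the set $T_v=\{j:v\in J_j\}$ is a subtree;
2. $T_u$ meets $T_v$ whenever one of $C,A_1,\dots,A_m$ is nonzero in position $(u,v)$.

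We write $\omega=\max_j|J_j|$, and $p(j)$ for the parent of node $j$. As in [1], the decomposition is part of the input and $\ell\le n$.

**Definition 2 (Decoupled)** Problem (SDP) is *decoupled* if each $A_i$ vanishes outside $J_j\times J_j$ for some $j$.

The MAXCUT relaxation is an example, since each of its constraints fixes one entry of $X$.

### 1.2 Clique tree conversion

The conversion of Fukuda et al. [3] replaces $X$ by one block $X_j$ per bag, with rows and columns indexed by $J_j$. After the data are distributed among the bags, the problem becomes

$$\begin{aligned}\text{minimize }\ &\textstyle\sum_jC_j\bullet X_j\\ \text{subject to }\ &\textstyle\sum_jA_{i,j}\bullet X_j=b_i&&\text{for all }i,\\ &X_j[K_j,K_j]=X_{p(j)}[K_j,K_j]&&\text{for all non-root }j,\\ &X_j\succeq0&&\text{for all }j,\end{aligned}\tag{CTC}$$

where $K_j=J_j\cap J_{p(j)}$. The equations involving $K_j$ are the *overlap constraints*. The *dualized version* [4], written out in [1, eq. (41)], exchanges (CTC) with its dual and encloses the free multipliers in a second-order cone.

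**Assumption 1** The matrices $A_1,\dots,A_m$ are linearly independent. There are a feasible $X^\star$ and a vector $y^\star$ such that $S^\star=C-\sum_iy_i^\star A_i\succeq0$ and $S^\star\bullet X^\star=0$.

The second part is weaker than the Slater condition of [1,2]. Indeed, if a semidefinite program and its dual are strictly feasible, then both optima are attained and are equal [5]. The blockwise form of that condition in [1] must be read as including the overlap constraints, since otherwise it does not imply feasibility. It then gives the form in [2], which is stated for (SDP); see Remark 2.

### 1.3 Main results

A primal-dual point of a conic program is *$\epsilon$-accurate* if it satisfies the cone constraints exactly, and its two residuals, complementarity and duality gap are at most $\epsilon$. For (SDP), this means $X,S\succeq0$ and

$$\max\Big\{\big\|[A_i\bullet X-b_i]_{i=1}^m\big\|,\ \ \big\|\textstyle\sum_iy_iA_i+S-C\big\|,\ \ X\bullet S,\ \ |C\bullet X-b^Ty|\Big\}\le\epsilon.$$

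Such a point has at least $\log_{10}(1/\epsilon)$ accurate digits in the measure of [1, Section 9]. For $0<\epsilon\le1/2$, put

$$L=\log(\kappa/\epsilon),\qquad\kappa=\max\Big\{n,\ \|C\|,\ \|b\|,\ \big(\textstyle\sum_i\|A_i\|^2\big)^{1/2},\ \|X^\star\|+\|y^\star\|\Big\}.$$

The offset $\log\kappa$ does not depend on $\epsilon$. An offset of this kind, coming from the initial gap and the size of the solution, is implicit in the iteration bound used in [1]. Our algorithm does not need to know $\kappa$. Time counts real arithmetic operations, including square roots, and the data are given as lists of nonzero entries.

**Theorem 1** *Let (SDP) satisfy Assumption 1 and be decoupled with respect to a given tree decomposition. There is an algorithm that*

1. *converts (SDP) into an instance of (CTC),*
2. *computes an $\epsilon$-accurate solution of this instance and of its dualized version, and*
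3. *recovers an $\epsilon$-accurate solution $(UU^T,y,S)$ of (SDP) with $U\in\mathbb R^{n\times\omega}$,*

*in $O(\omega^{5.5}n^{1.5}L)$ time and $O(\omega^3n)$ memory.*

The proof is completed in Section 5.

**Remark 1** This contains Theorem 1 of [1] and of [2], which assert the existence of such an algorithm with an extra factor of $\omega$ in each bound. We use one particular iteration and make no claim about off-the-shelf solvers.

Coupled constraints change only the elimination order. Say that a set $H_i$ of nodes *covers* $A_i$ if every nonzero entry of $A_i$ lies in $J_j\times J_j$ for some $j\in H_i$.

**Theorem 2** *Let (SDP) satisfy Assumption 1, and let a tree decomposition be given. The three tasks of Theorem 1 can be performed in $O(k^2\omega^{1.5}n^{1.5}L)$ time and $O(k\omega n)$ memory in each of the following cases.*

*(a) Each $A_i$ vanishes outside the row and column of one vertex, and at most $q$ constraints belong to any vertex. Here $k=O(\omega^2+\omega q)$.*

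*(b) Covering sets $H_i$ are given, together with a tree decomposition of the graph obtained from $T$ by making each $H_i$ a clique. This second decomposition has at most $n$ bags, each of size at most $\tau$. Here $k=O(\tau\omega^2)$.*

*(c) Covering subtrees $H_i$ are given. For each node $j$, those $H_i$ with three or more nodes contain, in total, at most $\gamma$ edges from $j$ to its children. Here $k=O(\omega^2+\gamma)$.*

The proof is in Section 6. Case (a) gives the bound for network flow SDPs in Theorem 2 of [1]. Given the constraint splitting used there, cases (b) and (c) give the bounds in Theorems 3 and 4 of [1].

### 1.4 Related work

*Earlier proofs.* The proof in [1] splits the constraints by a set cover algorithm, dualizes, embeds the free variables in a cone, and corrects a block Cholesky factorization by a rank-one update. It quotes matrix completion, the interior-point iteration bound and the self-dual embedding. The revision [2] adds lemmas that transfer regularity from (SDP) to (CTC).

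Gu and Song [6] observed that dualization can be avoided by bounding the degree of the tree. Their argument keeps the overlap constraints in the linear system and rests on general interior-point theory. With further data structures they reach a running time nearly linear in $n$, which we do not attempt. They also attach subtrees to coupled constraints, as we do in Section 6.

Zhang [7] removes the overlap constraints altogether. Working with inequality constraints, he bounds the front size of the Schur complement matrix under a prescribed ordering of the entries, and then calls a solver based on the self-dual embedding. Earlier, Pakazad et al. [8] computed Newton directions by message passing over a tree of shared entries. Our choice of unknowns is that of [7,8], and we claim no priority for the smaller exponent of $\omega$.

*Regularized paths.* The path in Section 4 is that of Pougkakiotis and Gondzio [9] with the proximal centers fixed at zero. Related constructions appear in Tseng [10] and in Cummins, Santamaria and O'Donoghue [11]. That regularization permits any elimination order is Vanderbei's observation on quasidefinite matrices [12]. The squaring of the error in Lemma 4 comes from the method of approximate centers [13,14]. Lemmas 2 and 3 are classical [15,16,17], and we include their proofs.

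*What is simplified.* Our contribution is to assemble these ideas into a complete short argument, in which one regularizing term does three jobs. It supplies the starting point, so no embedding or first phase is needed. It keeps all pivots nonzero, so the equality constraints need no reformulation. It bounds the iterates by a solution of (SDP) itself, so no regularity has to be transferred to (CTC). Convergence takes two short lemmas, with no theory of self-concordance. The sparsity analysis reduces to the fact that two meeting subtrees intersect in a subtree.

## 2 Preliminaries

### 2.1 Subtrees

The *top* of a subtree is its node nearest to the root.

**Lemma 1** *If several subtrees have a common node, then all of them contain the deepest of their tops.*

*Proof* The tops lie on the path from the common node to the root. Each subtree contains this path from the common node up to its own top. ∎

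Let $F$ be the set of unordered pairs $uv$, with $u=v$ allowed, that lie in a common bag. For $uv\in F$, the set $T_{uv}=T_u\cap T_v$ is a subtree. By Lemma 1, the pair lies in the bag at the top of $T_u$ or of $T_v$, so $n\le|F|\le\omega n$. The $A_i$ are independent and supported on $F$, so $m\le\omega n$ as well.

### 2.2 Gaussian elimination

**Lemma 2** *Let $M$ be an $N\times N$ matrix, not necessarily symmetric, with $w^TMw>0$ for all $w\ne0$. Let each index $a$ be given a subtree $W_a$ of a rooted tree with at most $N$ nodes. Suppose that $M[a,a']=0$ whenever $W_a$ and $W_{a'}$ are disjoint, and that no node lies in more than $k$ of the subtrees. Then a linear system with matrix $M$ can be solved in $O(k^2N)$ time and $O(kN)$ memory.*

*Proof* Every principal submatrix is nonsingular, so no elimination order meets a zero pivot. Eliminate the indices in order of decreasing depth of their tops.

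When $a$ is the pivot, every remaining subtree that meets $W_a$ contains the top of $W_a$, by Lemma 1. The pivot row and column are therefore confined to at most $k$ indices, whose subtrees all meet. The step changes at most $k^2$ entries and preserves the hypothesis on the zeros.

For each $a$, store only those entries of its row and column whose other index has a subtree through the top of $W_a$. With one scratch array of length $N$ to locate indices, updating a stored row or column takes $O(k)$ time. Back substitution takes $O(kN)$ time. ∎

## 3 Clique tree conversion

### 3.1 Conversion

Bold letters denote symmetric block-diagonal matrices $\mathbf X=\operatorname{diag}(X_1,\dots,X_\ell)$. Their order is $\nu=\sum_j|J_j|\le\omega n$. Define

$$\mathcal P(X)=\operatorname{diag}\big(X[J_1,J_1],\dots,X[J_\ell,J_\ell]\big),\qquad\mathcal V=\operatorname{range}\mathcal P.$$

The adjoint $\mathcal P^*$ pads the blocks with zeros and adds them. Both maps preserve positive semidefiniteness and have operator norm at most $\sqrt\ell$.

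Place each nonzero entry of $C$, together with its mirror image, in any one bag that contains it. This gives $\mathbf C$ with $\mathcal P^*\mathbf C=C$ and $\|\mathbf C\|=\|C\|$. Define $\mathbf A_i$ in the same way, and put $\mathcal A\mathbf X=[\mathbf A_i\bullet\mathbf X]_{i=1}^m$. These data specify the instance of (CTC).

Write the overlap constraints as $\mathcal N\mathbf X=0$, where $(\mathcal N\mathbf X)_j=X_j[K_j,K_j]-X_{p(j)}[K_j,K_j]$. They equate the copies of each entry $uv$ along the edges of the subtree $T_{uv}$. Hence $\ker\mathcal N=\mathcal V$. We keep all iterates in $\mathcal V$, using the entries indexed by $F$ as coordinates.

### 3.2 Recovery

Multipliers for the overlap constraints are recovered by summation. If $\mathbf B\perp\mathcal V$, then $\sum_{j\in T_{uv}}B_j[u,v]=0$ for each $uv\in F$. For $u,v\in K_j$, let $\Lambda_j[u,v]$ be the sum of $B_h[u,v]$ over $h=j$ and the descendants $h$ of $j$ in $T_{uv}$. The sums telescope to give

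$$\mathcal N^*\Lambda=\mathbf B,\tag{1}$$

and one pass from the leaves computes them in $O(\omega^2n)$ time. The primal matrix is recovered row by row.

**Lemma 3** *Given $\mathbf X\in\mathcal V$ with $\mathbf X\succ0$, one can compute $U\in\mathbb R^{n\times\omega}$ with $\mathcal P(UU^T)=\mathbf X$ in $O(\omega^3n)$ time and $O(\omega^2n)$ memory.*

*Proof* Write $\mathbf X=\mathcal P(Z)$. Choose the rows $r_v$ of $U$ in order of increasing depth of the top of $T_v$, maintaining $r_u^Tr_v=Z[u,v]$ for all $uv\in F$ among the chosen rows.

When $v$ is reached, let $K$ be the set of earlier vertices that share a bag with $v$. By Lemma 1, $K\cup\{v\}$ lies in the bag at the top of $T_v$. Thus $|K|<\omega$, the submatrix of $Z$ on $K\cup\{v\}$ is positive definite, and the rows indexed by $K$ satisfy $U_KU_K^T=Z[K,K]$. Take a unit vector $e\in\mathbb R^\omega$ with $U_Ke=0$, and set

$$a=Z[K,K]^{-1}Z[K,v],\qquad\sigma^2=Z[v,v]-Z[v,K]\,a>0,\qquad r_v=U_K^Ta+\sigma e.$$

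Then $U_Kr_v=Z[K,v]$ and $\|r_v\|^2=Z[v,v]$. Each row costs $O(\omega^3)$ time. ∎

**Remark 2** Taking $e$ to be the $v$-th coordinate vector of $\mathbb R^n$ instead gives a positive definite completion in the form $R^{-T}DR^{-1}$ used in [1]. Here $D[v,v]=\sigma^2$, and column $v$ of $R$ has $1$ in position $v$ and $-a$ in positions $K$. Also, $\mathcal P^*$ preserves positive definiteness and annihilates the range of $\mathcal N^*$. So strict feasibility of (CTC) and its dual implies that of (SDP) and its dual.

## 4 A regularized central path

Fix a scale

$$\rho\ge\rho_0:=\max\Big\{1/\epsilon,\ n,\ \|C\|,\ \|b\|,\ \big(\textstyle\sum_i\|A_i\|^2\big)^{1/2}\Big\}.$$

Then $\rho\ge2$, $\sqrt\nu\le\rho$, and $\mathcal A$ has operator norm at most $\rho$. For $z=(\mathbf X,y)$ in the space $\mathcal Z=\mathcal V\times\mathbb R^m$, put

$$g(z)=\big(\mathbf C/\rho-\mathcal A^*y,\ \ \mathcal A\mathbf X-b/\rho\big).$$

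The linear part of $g$ is skew-symmetric, so

$$\langle g(z)-g(z'),\,z-z'\rangle=0.\tag{2}$$

**Definition 3 (Centered)** A triple $(t,z,\mathbf S)$ with $t>0$, $z=(\mathbf X,y)\in\mathcal Z$ and $\mathbf X\succ0$ is *centered* if

$$t\,g(z)+z-(\mathbf S,0)\ \perp\ \mathcal Z,\tag{3}$$

$$\|\mathbf V-I\|\le\tfrac14,\qquad\text{where }\mathbf V=\mathbf X^{1/2}\mathbf S\mathbf X^{1/2}.\tag{4}$$

Without the term $z$, these conditions would describe the usual neighborhood of the central path. By (4), the eigenvalues of $\mathbf V$ lie in $[\frac34,\frac54]$, so

$$\mathbf S\succ0,\qquad\|\mathbf V\|\le\tfrac54\sqrt\nu,\qquad\mathbf X\bullet\mathbf S\le\tfrac54\nu.\tag{5}$$

*The start.* The triple

$$t=\rho^{-4},\qquad\mathbf X=I,\qquad y=t\,(b/\rho-\mathcal AI),\qquad\mathbf S=I+t\,(\mathbf C/\rho-\mathcal A^*y)\tag{6}$$

is centered. It satisfies (3) by construction, and $\|\mathbf S-I\|\le t+t^2\rho(1+\rho^2)\le\frac18$.

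*The step.* Let $\theta=1/(16\sqrt\nu)$. From a centered triple, set

$$t_+=(1+\theta)t,\qquad\mathbf S_+=2\mathbf X^{-1}-\mathbf X^{-1}\mathbf X_+\mathbf X^{-1},\tag{7}$$

and choose $z_+=(\mathbf X_+,y_+)\in\mathcal Z$ so that the new triple satisfies (3). Written out, this requires that for all $w=(\mathbf Y,\eta)\in\mathcal Z$,

$$\langle z_+,w\rangle+(\mathbf X^{-1}\mathbf X_+\mathbf X^{-1})\bullet\mathbf Y+t_+\big(\eta^T\mathcal A\mathbf X_+-y_+^T\mathcal A\mathbf Y\big)=2\mathbf X^{-1}\bullet\mathbf Y+\frac{t_+}{\rho}\big(b^T\eta-\mathbf C\bullet\mathbf Y\big).\tag{8}$$

The left side is bilinear in $(z_+,w)$, and is at least $\|w\|^2$ when $z_+=w$. So (8) is a square linear system with a unique solution.

**Lemma 4** *If $(t,z,\mathbf S)$ is centered and $\|z\|\le2\sqrt\nu$, then $(t_+,z_+,\mathbf S_+)$ is centered.*

*Proof* Put $d=z_+-z$ and $\mathbf D=\mathbf X^{-1/2}(\mathbf X_+-\mathbf X)\mathbf X^{-1/2}$. Then

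$$\mathbf X_+=\mathbf X^{1/2}(I+\mathbf D)\mathbf X^{1/2},\qquad\mathbf S_+=\mathbf X^{-1/2}(I-\mathbf D)\mathbf X^{-1/2}.$$

Subtract $1+\theta$ times the old relation (3) from the new one, and take the inner product with $d$. The terms in $g$ cancel by (2), leaving

$$\|d\|^2+\|\mathbf D\|^2=\theta\langle z,d\rangle+(I-\mathbf V-\theta\mathbf V)\bullet\mathbf D.$$

By the Cauchy–Schwarz inequality, (4) and (5),

$$\big(\|d\|^2+\|\mathbf D\|^2\big)^{1/2}\le\theta\|z\|+\|I-\mathbf V\|+\theta\|\mathbf V\|\le\tfrac18+\tfrac14+\tfrac5{64}<\tfrac12.$$

Hence $\mathbf X_+\succ0$. The symmetric matrix $\mathbf X_+^{1/2}\mathbf S_+\mathbf X_+^{1/2}$ is similar to $\mathbf X_+\mathbf S_+$, and so to $I-\mathbf D^2$. Its distance from $I$ is therefore $\|\mathbf D^2\|\le\|\mathbf D\|^2\le\frac14$. ∎

**Lemma 5** *Under Assumption 1, if $\rho\ge\|X^\star\|+\|y^\star\|$, then every centered triple has $\|z\|\le2\sqrt\nu$.*

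*Proof* Let $z^\star=(\mathcal PX^\star,y^\star)/\rho$, so that $\|z^\star\|\le\sqrt\ell\le\sqrt\nu$. Write $\mathbf X=\mathcal P(UU^T)$ by Lemma 3. Using (2), the feasibility of $X^\star$, and $S^\star\bullet X^\star=0$, we obtain

$$\langle g(z),z-z^\star\rangle=\langle g(z^\star),z-z^\star\rangle=S^\star\bullet UU^T/\rho\ge0.$$

The inner product of (3) with $z-z^\star$ now gives

$$\langle z,z-z^\star\rangle\le\mathbf S\bullet(\mathbf X-\mathcal PX^\star/\rho)\le\mathbf S\bullet\mathbf X\le\tfrac54\nu.$$

Since $2\langle z,z^\star\rangle\le\|z\|^2+\|z^\star\|^2$, it follows that $\|z\|^2\le\|z^\star\|^2+\frac52\nu\le4\nu$. ∎

## 5 Regularized clique tree conversion

The unknowns of (8) are indexed by the pairs $uv\in F$ and the constraints $i$. The following definition records what Lemma 2 needs.

**Definition 4 (Layout)** For $k\ge\omega^2$, a *$k$-layout* assigns subtrees $W_{uv}$ and $W_i$ of a rooted tree with at most $n$ nodes to the unknowns, so that:

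1. the subtrees of two pairs meet whenever both pairs lie in one bag $J_j$;
2. $W_i$ meets $W_{uv}$ whenever $A_i[u,v]\ne0$;
3. no node lies in more than $k$ of the subtrees.

---

**Algorithm 1** Regularized clique tree conversion

**Input.** The data of (SDP), a tree decomposition, a $k$-layout, and $\epsilon$.

**Output.** $\epsilon$-accurate solutions of (CTC), its dualized version, and (SDP).

1. (Conversion) Form $\mathbf C$ and $\mathbf A_i$ as in Section 3.1. Set $\rho=\rho_0$.
2. (Solution) Start from (6). While $t<\rho^7$ and $\|z\|\le2\sqrt\nu$, take the step (7)–(8).
3. (Rescaling) If $\|z\|>2\sqrt\nu$, replace $\rho$ by $\rho^2$ and return to Step 2.
4. (Recovery) Set $(\hat{\mathbf X},\hat y,\hat{\mathbf S})=\rho\,(\mathbf X,y,\mathbf S/t)$. Compute $\Lambda$ from (1) with $\mathbf B=\mathbf C-\mathcal A^*\hat y-\hat{\mathbf S}+(\rho/t)\mathbf X$, and compute $U$ from $\hat{\mathbf X}$ by Lemma 3. Return $(\hat{\mathbf X},\hat y,\Lambda,\hat{\mathbf S})$ and $(U,\hat y,\mathcal P^*\hat{\mathbf S})$.

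---

**Proposition 1** *Under Assumption 1, Algorithm 1 returns the stated output in $O(k^2\omega^{1.5}n^{1.5}L)$ time and $O(k\omega n)$ memory.*

*Proof* **Number of steps.** Every triple produced is centered, by Lemma 4. A run of Step 2 takes $O(\sqrt\nu\log\rho)$ steps. By Lemma 5, rescaling occurs only when $\rho<\kappa$, so the final scale is at most $\max\{\rho_0,\kappa^2\}$. Since $\log\rho$ doubles between runs, there are $O(\sqrt{\omega n}\,L)$ steps in all.

**Cost of a step.** System (8) has $N=|F|+m$ unknowns, where $n\le N\le2\omega n$. Apart from the diagonal term $y_+^T\eta$, its first two terms are sums over the blocks. Block $j$ couples only pairs within $J_j$, and each of its $O(\omega^4)$ coefficients is read from $X_j^{-1}$ in constant time. The third term couples $i$ with $uv$ only if $A_i[u,v]\ne0$.

The matrix of (8) thus satisfies the hypotheses of Lemma 2 for the given layout. Assembly takes $O(\omega^2)$ row updates per block and one pass over the $O(kN)$ nonzeros of the data. Hence a step costs $O(k^2\omega n)$ time and $O(k\omega n)$ memory. Conversion and recovery fit within the same bounds.

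**Accuracy.** At termination, $t\ge\rho^7$ and $\|z\|\le2\sqrt\nu\le2\rho$. Multiplying (3) by $\rho/t$ shows that $\mathbf B\perp\mathcal V$, so that $\Lambda$ is defined, and that

$$\mathcal A\hat{\mathbf X}-b=-\frac\rho t\,y,\qquad\mathcal N\hat{\mathbf X}=0,\qquad\mathcal A^*\hat y+\mathcal N^*\Lambda+\hat{\mathbf S}-\mathbf C=\frac\rho t\,\mathbf X.\tag{9}$$

These residuals have norm at most $2\rho^{-5}$. Taking the inner product of (3) with $z$ gives the second of the identities

$$\hat{\mathbf X}\bullet\hat{\mathbf S}=\frac{\rho^2}t\,\mathbf X\bullet\mathbf S,\qquad\mathbf C\bullet\hat{\mathbf X}-b^T\hat y=\frac{\rho^2}t\big(\mathbf X\bullet\mathbf S-\|z\|^2\big).$$

By (5), both are at most $4\nu\rho^2/t\le4\rho^{-3}\le\epsilon$ in absolute value. As $\hat{\mathbf X},\hat{\mathbf S}\succ0$, we have an $\epsilon$-accurate solution of (CTC).

In the dualized version, the primal variables are $(\hat y,\Lambda)$ and $\hat{\mathbf S}$, and the dual variable is $\hat{\mathbf X}$. Set the radius of the second-order cone to $\|(\hat y,\Lambda)\|$ and its dual slack to zero. The four errors are then the same, with the two residuals exchanged.

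Finally, consider the point $(UU^T,\hat y,\mathcal P^*\hat{\mathbf S})$ for (SDP). Since $\mathcal P(UU^T)=\hat{\mathbf X}$, the primal residual, complementarity and gap are unchanged. Applying $\mathcal P^*$ to the last equation of (9) removes $\mathcal N^*\Lambda$, and bounds the dual residual by $2\sqrt\ell\,\rho^{-5}\le\epsilon$. ∎

*Proof (Theorem 1)* Take $W_{uv}=T_{uv}$, and let $W_i$ be a single node whose bag contains the nonzero entries of $A_i$. By Lemma 1, the deepest top among the $T_v$, for $v$ a nonzero row of $A_i$, is such a node. Each node carries at most $\omega(\omega+1)/2$ pairs. By linear independence, it carries at most as many constraints. This is a layout with $k=\omega(\omega+1)$, and Proposition 1 applies. ∎

## 6 Coupled constraints

*Proof (Theorem 2)* By Proposition 1, it suffices to give a layout in each case. Conditions 1 and 2 of Definition 4 hold by construction, so we check connectivity and count.

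(a) Take $W_{uv}=T_{uv}$, and take $W_i=T_v$ if constraint $i$ belongs to vertex $v$. A node lies in at most $\omega$ of the subtrees $T_v$, so $k=\omega^2+\omega q$ suffices.

(b) Use the tree of the second decomposition, and let $Q_j$ be the subtree of its nodes whose bags contain $j$. Take $W_{uv}=\bigcup_{j\in T_{uv}}Q_j$. This is connected, because $T_{uv}$ is connected and $Q_j$ meets $Q_{p(j)}$.

The subtrees $Q_j$ with $j\in H_i$ meet pairwise. By Lemma 1 applied to pairs, all of them contain the deepest of their tops; let $W_i$ be that node. Each node carries at most $\tau\omega(\omega+1)/2$ pairs. The constraints placed there are independent and supported on those pairs, so $k=\tau\omega(\omega+1)$ suffices.

(c) Let $W_{uv}$ be the subtree consisting of $T_{uv}$ and the children of its nodes. If $|H_i|\le2$, let $W_i$ be the deepest node of $H_i$. Otherwise let $W_i=H_i$.

A node $j$ carries only the pairs of $J_j$ and $J_{p(j)}$, at most $\omega(\omega+1)$ in all. By independence, it carries at most as many constraints of the first kind. A subtree of the second kind through $j$ contains an edge from $j$ to a child, or the edge from $p(j)$ to $j$. There are thus at most $2\gamma$ of these, and $k=2\omega(\omega+1)+2\gamma$ suffices. ∎

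## 7 Conclusion

For decoupled programs satisfying Assumption 1, the $n^{1.5}$ bound rests on two facts. The regularized path can be followed from an explicit point in $O(\sqrt{\omega n}\,L)$ linear solves. Each unknown of these systems occupies a subtree, so elimination from the leaves takes time linear in $n$ for fixed $\omega$. The coupled classes of Theorem 2 need only a different choice of subtrees.
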